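# A Scaling Law for Dynamic b-Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhattacharya, Gupta and Mohan [ESA 2017] maintain a (2+ε)-approximate maximum b-matching with an update time that does not depend on the capacities. We ask how the capacities affect the update time at ratios below 2, and find that large capacities make the problem easier.

Suppose that an α-approximate matching can be maintained in N-node bipartite graphs in time τ(N), and fix ε > 0. In any n-node graph whose capacities are all at least β ≥ 1, we maintain an (α+ε)-approximate b-matching in time Õ(τ(O(n/β))). We maintain an (α+ε)-approximate estimate of the optimum in time Õ(1 + τ(O(n/β))/β²). When β ≥ n^{1/3}, we maintain a (1+ε)-approximate estimate in O(1) time. These are expected amortised update times, after polynomial-time initialisation, against an oblivious adversary. For approximation schemes that estimate the optimum in bipartite graphs, a converse shows that the exponent in this scaling is exact.

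We also give a deterministic reduction from b-matching to matching with polylogarithmic overhead. Finally, we find the asymptotically best quality of a value-preserving edge-by-edge gadget for uniform capacities. It tends to 2 − 2/√e as the capacity grows.

## 1 Introduction

Let G = (V, E) be a simple graph on n nodes, in which each node v has a fixed integer capacity b_v ≥ 1. A *b-matching* is a set of edges in which every node v has degree at most b_v. In the dynamic problem, edges are inserted and deleted one at a time. We wish to maintain a large b-matching, or just an estimate of the maximum size OPT.

For ordinary matchings a whole range of trade-offs is known. Solomon [24], building on Baswana, Gupta and Sen [3], obtained ratio 2 in constant time. Bernstein and Stein [7] obtained 3/2+ε in time O(m^{1/4}) on graphs with m edges, and Behnezhad and Khanna [4] gave a family of intermediate results. Ratio 1+ε is possible in time O(√m) [19], and in time n/2^{Ω(√log n)} in bipartite graphs [22]. If only the size is wanted, it is possible in time n^{1−Ω_ε(1)} [11].

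Much less is known with capacities. Bhattacharya, Henzinger and Italiano [9] gave a constant ratio in O(log³ n) time. Bhattacharya, Gupta and Mohan [8] reached 2+ε in O(1/ε⁴) time by reworking the algorithms of [3, 24]. Later papers treat weighted and submodular objectives at ratios of 2 or more [13, 28].

Below 2, the only general method we know of is periodic recomputation in the style of [19]. Suppose that all capacities are at least β. Every edge lies in a maximum b-matching or touches one of its at most 2·OPT/β saturated nodes, so m = O(OPT·n/β). Recomputing after every ε·OPT updates therefore costs about n/β per update. This is constant only when β is linear in n.

We ask what capacities really do to the update time. Can they make the problem harder than matching, and how much can they help?

**Our results.** Take any dynamic α-approximate algorithm for bipartite matching, with update time τ(N) on N nodes. Up to polylogarithmic factors, we maintain an (α+ε)-approximate b-matching in a general graph in time τ(O(n/β)). We maintain an estimate of OPT in time 1 + τ(O(n/β))/β² (Theorem 1). The capacities need not be equal, and the case β = 1 shows that they cost at most a polylogarithmic factor.

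The table lists some consequences. Here ε and k are constants, the adversary is oblivious, and times are expected and amortised, excluding initialisation.

| Black box | Ratio | Time to maintain a b-matching | OPT is estimated in O(1) time once |
|---|---|---|---|
| [22] | 1+ε | Õ((n/β)/2^{Ω(√log(n/β))}) | β ≥ n^{1/3} |
| [7] | 3/2+ε | Õ((n/β)^{1/2}) | β ≥ n^{1/5} polylog n |
| [4] | 1.64 | Õ((n/β)^{1/3}) | β ≥ n^{1/7} polylog n |
| [4] | 2−Ω_k(1) | Õ((n/β)^{1/(k+1)}) | β ≥ n^{1/(2k+3)} polylog n |

For (1+ε)-estimates, a black box that reports only the matching size is enough (Theorem 2). With [11], this lowers the first threshold to n^{1/3−Ω_ε(1)}. In bipartite graphs, lowering the exponent 1/3 by an amount independent of ε is equivalent to estimating the matching size in time N^{1−Ω(1)}, with an exponent independent of ε (Corollary 13). As far as we know, that problem is open. We do not prove that our bound for maintaining the b-matching itself is optimal.

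Our basic reduction can also be made deterministic (Theorem 3). For arbitrary capacities and constant ε, it gives deterministic algorithms with ratio 2+ε in polylogarithmic amortised time, using [10], and with ratio 3/2+ε in Õ(m^{1/4}) amortised time, using [7].

**Our technique.** The classical reductions to matching do not preserve approximation ratios. Replacing v by b_v copies lets one edge be used many times. Tutte's gadgets [26] prevent this, but they add a large offset to the optimum.

Edge weights in bipartite graphs can be removed without any offset, by the unfolding of Kao, Lam, Sung and Ting [20]. Bernstein, Dudeja and Langley [6] made unfolding dynamic, and their reduction is the closest to ours. Further reductions handle weights in general graphs for approximation schemes [5, 14], and weights in bipartite b-matchings [16]. None of these removes capacities. In Section 5 we show that capacities have no lossless analogue of unfolding.

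We therefore use feedback. We run several copies of the black box on a relaxation in which an edge may be used repeatedly. When one copy uses an edge, we move part of that edge's weight from the later copies to a static solver, which respects all the constraints. Only O(OPT) edges are ever reweighted in one rebuild, so lazy rebuilding [19] pays for the changes. The scheme combines weight splitting, as in Frank [17], with the potential argument for online gradient descent [27].

To exploit large capacities, we cut each node into equal ports and colour the ports at random. Each pair of colours defines a small instance with constant capacities. Solving all these instances gives a b-matching. Solving a random few gives an estimate, and then most updates touch no sampled instance. Random node partitions were used for parallel b-matching in [18]. We also use the random contraction of [2, 21].

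## 2 Our Reduction from b-Matching to Matching

The graph starts empty, and m bounds its number of edges. We do not count the polynomial time spent on initialisation. We may assume that b_v ≤ n and ε < 1/10. The letter P denotes a polynomial in 1/ε, which may differ between occurrences. We write μ(·) for the size of a maximum matching, E_v for the edges at v, and z⁺ for max(z, 0). An *α-estimate* of OPT is a number in [OPT/α, OPT]. "With high probability" refers to any fixed time. We assume that a coin with a precomputed bias can be tossed in O(1) expected time.

Fix a constant α ≥ 1. Let 𝒜 be an algorithm that stores a matching of a dynamic bipartite graph. For every fixed update sequence, this matching must have expected size at least μ/α at each time. Let τ(N, m) ≥ 1 be the expected amortised update time of 𝒜 on N nodes and at most m edges, and put τ(N) = τ(N, N²). We take τ to be nondecreasing. We may also take it to be polynomially bounded, since a matching can be recomputed from scratch.

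**Theorem 1.** *Suppose that b_v ≥ β for all v, where β ≥ 1 is an integer. Against an oblivious adversary we can maintain, with high probability:*

*(a) an (α+ε)-approximate maximum b-matching, in expected amortised time P log² n · τ(Pn/β);*

*(b) an (α+ε)-estimate of OPT, in expected amortised time*

O(1) + P log⁴ n · (β^{−1/2} + τ(Pn/β)/β²).

**Theorem 2.** *There is an ε′ = 1/P with the following property. Let ℬ maintain a (1+ε′)-estimate of μ in N-node graphs, correct with probability 2/3 at each time, in expected amortised time τ(N). If b_v ≥ β ≥ 1/ε′ for all v, then we can maintain a (1+ε)-estimate of OPT within the time bound of Theorem 1(b). The estimate is correct with high probability against an oblivious adversary. If G has a fixed bipartition, then ℬ is run only on bipartite graphs.*

**Theorem 3.** *For arbitrary capacities and an oblivious adversary, we can maintain a b-matching of expected size at least OPT/(α+ε), in expected amortised time P·τ(Pn², Pm). If 𝒜 is deterministic and ε is constant, the same holds deterministically with P replaced by polylog n.*

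With Solomon's algorithm, Theorem 3 gives back the constant update time of [8]. However, the power of 1/ε is larger, and the ratio holds only in expectation.

Sections 2 and 3 prove Theorem 3. Section 4 proves Theorems 1 and 2. Our approximation bounds take the form OPT/α − O(ε)·OPT, and the theorems follow on dividing ε by a constant.

### 2.1 Slots

Node v has b_v *slots*, numbered from 1. When an edge e is inserted, it receives at each endpoint v a set S_v(e) of at most D slots. An edge set is *routable* if, at every node v, its edges e can be given distinct slots from their sets S_v(e). Every routable set is a b-matching.

**Lemma 4.** *(a) Let D = ⌈2/ε⌉, and form each S_v(e) from D independent uniform slots. Then every fixed b-matching M has a routable subset of expected size at least (1−ε)|M|.*

*(b) For constant ε, there are deterministic slot sets with D = polylog n, computable in polylog n time, such that every b-matching M has a routable subset of size at least (1−ε)|M|.*

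*Proof.* At each node v, let the d ≤ b_v edges of M take free slots greedily. Discard every edge that fails at either endpoint. It suffices to bound the number of failures at v by εd/2.

(a) The i-th edge fails with probability at most ((i−1)/d)^D. These probabilities sum to at most d/(D+1).

(b) Put ξ = ε/4. We use the dispersers of Ta-Shma, Umans and Zuckerman [25]. For constant ξ and each power of two h ≤ n, they give a bipartite graph with left side V and at least h/polylog n right nodes. Every set of h left nodes is adjacent to at least a 1−ξ fraction of the right nodes. Each left node has polylog n neighbours, which can be listed in polylog n time.

For an integer r ∈ [1, n], take the largest power of two h ≤ max(1, ξr). Divide [0,1) into equal intervals, one for each right node. Divide it again into r equal intervals, numbered 1, …, r. Let Z_r(u) contain the numbers of the latter intervals that meet the interval of a neighbour of u. Then |Z_r(u)| ≤ polylog n. Moreover, the sets Z_r(u) of any ξr or more nodes cover at least (1−ξ)r numbers.

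For e = (u,v), let S_v(e) be the union of Z_r(u) over the O(log n) distinct values r = ⌈(1−ξ)^j b_v⌉, j ≥ 0. If d ≥ 1, one of these values lies in [(1−ξ)d, d]. The edges at v have distinct other endpoints, and all the slots of a failed edge are taken. So if at least ξr edges fail, then at least (1−ξ)r edges succeed. In either case at most 2ξd edges fail. ∎

Duan and Pettie [15] compute a matching of at least 1−δ times the maximum weight, deterministically, in O(δ⁻¹ log δ⁻¹) time per edge. Their algorithm gives our static solver.

**Lemma 5.** *Let H be a set of edges with slot sets and positive weights p, and let δ > 0. In time |H|·poly(D/δ) we can find a routable Y ⊆ H such that p(Y) ≥ p(M) − δ·p(H) for every routable M ⊆ H.*

*Proof.* For each e = (u,v), create two adjacent nodes e_u and e_v. Join them to the slots in S_u(e) and S_v(e) respectively, and give all these edges weight p_e. The resulting graph has a matching of weight p(H) + p(M) ≤ 2p(H). Running [15] with accuracy δ/2 gives a matching of weight at least p(H) + p(M) − δp(H).

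Let Y contain the edges e for which both e_u and e_v are matched to slots. Such an edge contributes 2p_e to the matching, and any other edge contributes at most p_e. ∎

### 2.2 Handling an update

**The slot graph.** The bipartite graph Γ has a left and a right copy of every slot. An edge e = (u,v) joins the left copies of S_u(e) completely to the right copies of S_v(e). It does the same with u and v exchanged.

**Lemma 6.** *Take any matching of Γ, and let X_e count its edges that come from e. Then X_e ≤ 2D, X(E_v) ≤ 2b_v, and the support of X has at most 3·OPT edges. In particular, μ(Γ) ≤ 6D·OPT.*

*Proof.* The first two bounds count slots. Take a maximal b-matching M within the support. Every other edge of the support has an endpoint v saturated by M, and such a node has at most b_v of these other edges. The capacities of the saturated nodes sum to at most 2|M|. ∎

**Phases.** We maintain a 3-approximate minimum vertex cover of Γ. The deterministic algorithm of [12] does this in O(1) amortised time per change to Γ. The size ν of the cover satisfies

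μ(Γ) ≤ ν ≤ 3μ(Γ) ≤ 18D·OPT.

A *phase* that starts with value ν lasts for 1 + ⌊εν/(18D)⌋ updates. During a phase we record the updates and remove deleted edges from our b-matching ℳ. After the last update of the phase we call REFRESH, which replaces ℳ.

### 2.3 The subroutine REFRESH

Set K = ⌈4D²/ε⌉, T = ⌈K/ε²⌉ and δ = ε/(6T). We keep T independent copies 𝒜_1, …, 𝒜_T of the black box. They retain their states between calls.

**Unfolding.** Consider a bipartite graph with weights in {0, …, K}. Its *unfolding* has K copies a¹, …, a^K of each node a. An edge (a,z) of weight w becomes the w edges (a^i, z^{w+1−i}), for 1 ≤ i ≤ w. The maximum matching size of the unfolding equals the maximum matching weight of the original graph [20].

Given a matching R in the unfolding, apply this equality to the subgraph of original edges that have a copy in R. That subgraph has a matching of weight at least |R|. Using [15], we find one of weight at least (1−ε)|R| in time P|R|. Following [6], we call this *refolding*.

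**Contraction.** The algorithm has a parameter s, which is ∞ in Theorem 3 and finite in Section 4. If s is finite, each copy 𝒜_t sees its input through its own random contraction. At initialisation, the nodes on each side are mapped independently and uniformly to ⌈4Ks/ε⌉ buckets. The copy runs on the simple bipartite graph between the buckets. We lift its matching by choosing one original edge for each matched pair of buckets.

```
01. Set H ← ∅. Every edge e has a counter k_e, initially 0.
02. For t = 1, ..., T
03.    Give the edges of Γ that come from e the weight (K − k_e)⁺.
       Update the input of 𝒜_t to the unfolding F_t of this graph.
04.    Read the matching of 𝒜_t and refold it to a matching of Γ.
       Let X_e be the number of its edges that come from e.
05.    Apply Lemma 5 to {e ∈ H : k_e ≥ 2}, with weights k, to get Y.
06.    Set k ← k + X − 2·1_Y, and add the support of X to H.
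07. Give H new, temporary slot sets as in Lemma 4. Apply Lemma 5
    to H with unit weights, and let ℳ be the result.
```
**Figure 1.** REFRESH.

Counters are stored only for the edges in H. Step 03 touches two kinds of edges: those updated during the phase, and those with a nonzero counter in round t of this call or the previous call. It performs deletions before insertions.

A counter grows only while it is below K, and then by at most 2D ≤ K. It falls only when it is at least 2, and then by at most 2. With Lemma 6, this gives the following.

**Invariant 7.** *Throughout REFRESH, 0 ≤ k_e ≤ 2K for all e, k_e = 0 outside H, and |H| ≤ 3T·OPT.*

## 3 Bounding the Approximation Ratio and the Update Time

We first show that the average of the vectors X/2 is large and almost feasible. The feasibility argument uses the familiar fact that large odd-set constraints nearly follow from the degree constraints (see, for example, [1]).

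**Lemma 8.** *Let x ≥ 0 be a vector on the edges of a simple graph H, with x(E_v) ≤ b_v for all v. Suppose that x_e ≤ y_e + ε² for all e, where y is a convex combination of b-matchings of H. Then H has a b-matching of size at least (1−2ε)·Σ_e x_e.*

*Proof.* The b-matching polytope [23, Chapter 33] is defined by 0 ≤ x ≤ 1, the degree constraints, and the inequalities

x(E[U]) + x(C) ≤ (r−1)/2.

Here U is a set of nodes, C is a set of edges with exactly one end in U, and r = b(U) + |C| is odd. We show that (1−2ε)x lies in this polytope. Since x ≤ 1+ε², only the last family needs checking.

Suppose that r ≤ 1/ε. The graph is simple and |U| + |C| ≤ r, so the left side involves at most r(r−1)/2 edges. Comparing x with y bounds it by (1+ε²r)(r−1)/2 ≤ (1+ε)(r−1)/2.

Suppose that r > 1/ε. Twice the left side is at most

Σ_{v∈U} x(E_v) + x(C) ≤ (1+ε²)r ≤ (1+ε²)(r−1)/(1−ε).

In both cases, multiplying x by 1−2ε gives the required inequality. ∎

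**Lemma 9.** *Fix the update sequence and the slot sets of all inserted edges. Consider a call to REFRESH, and a routable set M in the current graph with |M| ≤ s. After the call, E|ℳ| ≥ |M|/α − 9ε·OPT.*

*Proof.* Our conditioning fixes the phases, because the vertex cover algorithm is deterministic. Consider round t, and let k denote the counters at its start. The entire history of F_t depends only on the coins and contractions of 𝒜_1, …, 𝒜_{t−1}. Condition on these as well. Then 𝒜_t and its contraction face a fixed update sequence.

Routing M in both orientations gives a matching of F_t with 2Σ_{e∈M}(K−k_e)⁺ ≤ 2Ks edges. Under contraction, each of these edges shares a bucket with another one with probability at most ε. Refolding loses a further factor 1−ε. With ρ = (1−ε)²/α ≤ 1, we get

E[Σ_e (K−k_e)X_e] ≥ 2ρ Σ_{e∈M}(K−k_e)⁺.  (1)

Here we used that X_e = 0 whenever k_e ≥ K.

The edges of M with k_e ≥ 2 form a routable subset of H. Lemma 5 and Invariant 7 therefore give

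k(Y) ≥ k(M) − |M| − δ·6KT·OPT ≥ k(M) − 2εK·OPT.  (2)

Let d = X − 2·1_Y be the change in the counters. We have the identity

K·Σ_e X_e = Σ_e (K−k_e)X_e + 2k(Y) + ⟨k, d⟩.

Insert (1) and (2), use (K−k_e)⁺ + k_e ≥ K, and average over the earlier copies. This yields

E[K·Σ_e X_e] ≥ 2ρK|M| − 4εK·OPT + E⟨k, d⟩.  (3)

Now 2⟨k, d⟩ = ‖k+d‖² − ‖k‖² − ‖d‖². By Lemma 6, ‖d‖² ≤ ‖X‖² + 4|Y| ≤ 16D²·OPT. The counters start at zero, so the sum of ⟨k, d⟩ over all rounds is at least −8D²T·OPT ≥ −2εKT·OPT.

Let x be the average of X/2 over the T rounds, and let y be the average of 1_Y. Summing (3) and dividing by 2KT gives

E[Σ_e x_e] ≥ ρ|M| − 3ε·OPT ≥ |M|/α − 5ε·OPT.

The final counters equal 2T(x−y), so Invariant 7 gives x ≤ y + ε². The degree constraints hold by Lemma 6. By Lemma 8, the largest b-matching of H has expected size at least |M|/α − 7ε·OPT.

In the randomised version, the slot sets of Step 07 are drawn after H is known. So, in either version, Lemmas 4 and 5 show that this step loses at most ε·OPT + δ|H| ≤ 2ε·OPT in expectation. ∎

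**Lemma 10.** *Fix an update sequence, a time, and a b-matching M of the current graph with |M| ≤ s. Then E|ℳ| ≥ |M|/α − 21ε·OPT.*

*Proof.* Condition on the slot sets, and let M′ be a largest routable subset of M. Let OPT₀ be the optimum at the start of the current phase. At most ε·OPT₀ updates have occurred since then. Each changes the optimum by at most 1, so OPT₀ ≤ 2·OPT.

Apply Lemma 9 to the edges of M′ that were not inserted in this phase. Then subtract the edges deleted from ℳ during the phase. This gives

E|ℳ| ≥ |M′|/α − 10ε·OPT₀ ≥ |M′|/α − 20ε·OPT.

Finally, average over the slot sets using Lemma 4. ∎

**Lemma 11.** *Amortised over the updates to G, the algorithm makes poly(D/ε) updates to the copies of 𝒜 and performs poly(D/ε) other operations. If s is finite, the copies have poly(D/ε)·s nodes, and |ℳ| ≤ poly(D/ε)·s always holds.*

*Proof.* Consider a phase with ℓ updates. At its start, μ(Γ) ≤ ν < 18Dℓ/ε. Each update changes μ(Γ) by at most 2D. Hence μ(Γ) = O(Dℓ/ε) at both ends of the phase.

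In the calls at the two ends we have |H| ≤ T·μ(Γ). Each edge of G has at most 2D²K copies in F_t. So Step 03 makes poly(D/ε)·ℓ updates. Each matching read in Step 04 has at most K·μ(Γ) edges. Thus all the static computations also take poly(D/ε)·ℓ time.

If s is finite, each round adds at most ⌈4Ks/ε⌉ edges to H, and ℳ ⊆ H. ∎

*Proof of Theorem 3.* Take s = ∞ and apply Lemmas 10 and 11. Each F_t has at most 2Kn² nodes and 2D²Km edges. The randomised version uses Lemma 4(a) and hash tables. The deterministic version uses Lemma 4(b) and search trees. ∎

## 4 Exploiting Large Capacities

From now on we use the random slots of Lemma 4(a). Any min(|E|, β) edges form a b-matching. We keep such a *trivial solution* in O(1) time, and it is optimal whenever OPT < β.

For the remaining case we use *guesses* g = β, 2β, 4β, …, up to n². A guess is *correct* if g ≤ OPT < 2g.

### 4.1 Cutting the graph into pieces

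Let c = ⌈1/ε²⌉. For a guess g, define

λ = min{ √g, max(εβ, ε²g/n)/c },  q = max(1, ⌊λ⌋),  s = ⌈5(g/q² + c)/ε⌉.

We have λ/2 ≤ q ≤ √g and max(εβ, ε²g/n)² ≥ ε³βg/n. It follows that

q ≥ √β/P,  q²s ≤ Pg,  s ≤ Pn/β.  (4)

Depending on which term attains the minimum in λ, we also have

s ≤ P  or  q ≥ β/P.  (5)

If λ < 1, the decomposition has a single *piece*, which is G with its own capacities.

Otherwise, node v gets r_v = ⌊b_v/(qc)⌋ *ports*. Each port gets an independent uniform colour from {1, …, q}. An inserted edge picks an independent uniform port at each endpoint, and is ignored if an endpoint has no port. For each unordered pair {i,j} of colours, possibly equal, the piece {i,j} consists of the edges whose ports have these colours. It is a simple graph on ports, and we give each of its nodes capacity c.

In both cases there are Q = q(q+1)/2 pieces. A port belongs to q pieces, and r_v·qc ≤ b_v. Hence any union of feasible solutions of the pieces is a b-matching of G. In particular, the optima of the pieces sum to at most OPT.

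**Lemma 12.** *If the guess is correct, then the pieces π have feasible solutions M_π with |M_π| ≤ s and E[Σ_π |M_π|] ≥ (1−8ε)·OPT.*

*Proof.* If λ < 1, then s ≥ 2g > OPT and there is nothing to prove. Otherwise, we prune a maximum b-matching in three steps.

*Small nodes.* Remove the edges at nodes with b_v < qc/ε. If qc ≤ εβ, there are no such nodes. Otherwise qc ≤ ε²g/n, and we remove at most nqc/ε ≤ εg edges. Call the remaining set M. Every node that it touches satisfies r_v·qc ≥ (1−ε)b_v.

*Overloaded ports.* Sort the edges of M at v into r_v·q bins, according to their port at v and the colour of their other port. Their other endpoints are distinct, so the edges fall into the bins independently and uniformly. The load L of a bin is binomial, with mean a ≤ c/(1−ε). Thus (1−2ε)a ≤ (1−ε)c, and

L − c ≤ 2εL + (1−2ε)(L−a) − εc ≤ 2εL + (L−a)²/(4εc).

The right side is nonnegative, so E(L−c)⁺ ≤ 2εa + a/(4εc) ≤ 3εa. Removing the excess from all bins at all nodes costs at most 6ε|M| edges in expectation. What remains is feasible in every piece.

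*Large pieces.* Fix e ∈ M. An edge sharing no port with e lies in the piece of e with probability at most 2/q². An edge sharing a port with e does so with probability 1/q. At each endpoint v of e, the expected number of edges of the second kind is at most b_v/r_v ≤ 2qc. So the expected number of edges of M in the piece of e is at most

1 + 4g/q² + 4c ≤ εs.

By Markov's inequality, discarding the pieces that contain more than s edges of M costs at most ε|M| edges in expectation. ∎

### 4.2 Proof of Theorem 1

Suppose that we run the algorithm of Section 2, with parameter s, on a piece π. Let ℳ_π be its output. Once we condition on the decomposition, the piece has a fixed update sequence. Lemmas 10 and 12 therefore give, for a correct guess,

E[Σ_π |ℳ_π|] ≥ OPT/α − 29ε·OPT.  (6)

For every guess, Σ_π |ℳ_π| ≤ OPT. By Lemma 11, an update to a piece costs P·τ(Ps) expected amortised time, and |ℳ_π| ≤ Ps.

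**Maintaining a b-matching.** For each guess, take O(ε⁻¹ log n) independent decompositions and run all their pieces. Each decomposition gives a *candidate*, namely the union of its outputs. The trivial solution is one more candidate.

A candidate has size at most OPT. By (6), a candidate for the correct guess therefore has size at least OPT/α − 30ε·OPT with probability at least ε. So the largest candidate is this large with high probability.

An update reaches at most one piece in each decomposition. By (4), its total cost is P log² n · τ(Pn/β).

To keep a single output list, we mirror one candidate. We switch to the largest candidate whenever it exceeds 1+ε times the size of the mirrored one. Suppose that the new candidate has size z. At the previous switch it was no larger than the mirrored one, so the two have undergone Ω(εz) changes since then. These changes pay for the O(z) cost of switching, with an overhead of O(1/ε). This proves part (a).

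**Maintaining an estimate.** A *trial* for guess g draws an independent decomposition and one uniformly random piece π. It runs only that piece, and its value is Q|ℳ_π|.

By (4), this value lies in [0, Pg]. Its expectation is at most OPT, and obeys (6) if the guess is correct. Let W_g be the average of P log n independent trials. By Hoeffding's inequality, with high probability every W_g is within εg of its expectation.

We report the maximum of the trivial solution's size and the numbers W_g − εg. With high probability this lies between OPT/α − 31ε·OPT and OPT.

An update reaches the piece of a given trial with probability at most 1/Q ≤ 2/q². By (4) and (5), the expected amortised work inside that piece is

P·τ(Ps)/q² ≤ P/β + P·τ(Pn/β)/β².

There are J = P log² n trials in all. It remains to find the trials that an update reaches without inspecting each one.

For a node v and a trial i, let p_{v,i} be the fraction of the ports of v whose colour occurs in the sampled piece. Set it to 0 if v has no ports, and to 1 if λ < 1. These numbers are fixed at initialisation, and E[p_{v,i}] ≤ 2/q ≤ P/√β.

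An inserted edge (u,v) can enter trial i only if its port at v has one of the sampled colours. These J events are independent, with probabilities p_{v,i}. We toss one coin, of bias 1 − Π_i(1−p_{v,i}), to decide whether any of them occurs. If none does, we stop. Otherwise we spend O(J) time to draw the events conditionally, using precomputed suffix products, and to complete the port choices. The expected cost is

O(1 + J·Σ_i E[p_{v,i}]) = O(1) + P log⁴ n/√β.

Each edge stores the list of trials that it entered, and its deletion visits only those trials. Adding the costs proves part (b). ∎

### 4.3 Proof of Theorem 2, and a converse

We use the same trials, but evaluate a piece differently. An approximation scheme can tolerate a moderate offset, so a variant of Tutte's gadget is enough. Taking ε′ ≤ ε/c ensures that λ ≥ 1, so all nodes of a piece have capacity c.

Put N = ⌈4s/ε⌉ and L = ⌈2c/ε⌉. Map the ports independently and uniformly to N buckets. If G is bipartite, use N separate buckets for each side. Build a graph G′ as follows.

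- Each bucket has L *terminals*, and L−c inner nodes adjacent to all its terminals. These edges are inserted during initialisation, and their cost is charged to it.
- Each edge of the piece joins two uniformly random terminals, one in each of its buckets. It is dropped if the buckets coincide. Parallel edges are merged.

If G is bipartite, then so is G′. Let Z be μ(G′) minus the number of inner nodes. Clearly Z ≥ 0.

Suppose that a maximum matching of G′ uses d terminals of a bucket for edges of the piece. Then it leaves at least (d−c)⁺ inner nodes of that bucket unmatched. Removing the excess edges at every bucket leaves at least Z edges of the piece, with at most c at each bucket. Hence Z is at most the optimum of the piece, and Z ≤ cN.

Conversely, take M_π from Lemma 12. Discard an edge if one of its ports shares a bucket with another port of M_π. This has probability at most 4s/N ≤ ε. Also discard it if it shares a terminal with another edge of M_π at the same port. This has probability at most 2c/L ≤ ε. The surviving edges extend to a matching that covers all inner nodes. So E[Z] ≥ (1−2ε)|M_π|.

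Thus QZ has the range and expectation needed in Section 4.2, with α = 1. Since μ(G′) ≤ 2LN, the median of O(log n) copies of ℬ determines Z to within 2ε′LN, with high probability. By (4), a suitable ε′ = 1/P makes the error in QZ at most εg. We subtract 2εg instead of εg from each average. The rest of the argument is unchanged, and the extra factor log n fits within the stated bound. ∎

Say that a problem *has a scheme with exponent y ≥ 0* if, for every constant ε > 0, a (1+ε)-estimate can be maintained on N nodes in O(N^y) expected amortised time. We allow error probability 1/3 at each time and an oblivious adversary. The *exponent* of the problem is the infimum of such y. Let θ ≤ 1 be the exponent of bipartite matching size.

**Corollary 13.** *For 0 < x < 1, the exponent of bipartite b-matching size with all capacities at least ⌈n^x⌉ is exactly*

max{0, θ(1−x) − 2x}.

*The same holds when all capacities equal ⌈n^x⌉.*

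*Proof.* Theorem 2 gives the upper bound. For the lower bound, put β = ⌈n^x⌉ and take a dynamic bipartite graph G₀ on ⌊n/β⌋ nodes. Replace every node by β copies of capacity β, and every edge by a complete bipartite graph between the copies.

A maximum matching of G₀ gives OPT ≥ β²μ(G₀). The copies of a minimum vertex cover of G₀ have total capacity β²μ(G₀), so equality holds. One update to G₀ becomes β² updates. A scheme with exponent y therefore implies θ ≤ (y+2x)/(1−x). ∎

In particular, the exponent vanishes for some x < 1/3 if and only if θ < 1.

## 5 The Loss of Edge-by-Edge Gadgets

REFRESH feeds the answers of the black box back into its input. We now show that no fixed gadget of the unfolding kind can replace this.

Give every node of K_{n,n} the same capacity b ≤ n. An *edge-by-edge reduction* assigns to each edge e a finite graph Λ(e) on a common node set. The assignment may be random, with arbitrary correlations, and the graphs need not be bipartite. Write Λ(G) for the union of Λ(e) over e ∈ G. The reduction has *quality* κ if, for some scale σ > 0, every G ⊆ K_{n,n} satisfies

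κσ·OPT(G) ≤ E[μ(Λ(G))] ≤ σ·OPT(G).

Put κ_b = 2(1 − (1 − 1/(2b))^b). Then κ₁ = 1, κ₂ = 7/8, and κ_b tends to 2 − 2/√e ≈ 0.787.

**Theorem 14.** *There is an edge-by-edge reduction of quality κ_b. Every edge-by-edge reduction has quality at most κ_b + O(√(b/n)).*

*Proof.* **The construction.** Each edge picks a uniform endpoint and a uniform slot there. Its gadget joins that slot to all b slots of the other endpoint. A gadget is a star, so a matching uses it at most once. Hence μ(Λ(G)) ≤ OPT(G).

Take a b-matching M with degrees d_v, and keep one edge for each slot picked by an edge of M. Each node has at most b kept edges, so every kept edge finds a free slot at its other endpoint. By concavity in d_v, the expected number of kept edges is

Σ_v b(1 − (1 − 1/(2b))^{d_v}) ≥ Σ_v d_v·κ_b/2 = κ_b|M|.

**The bound.** Fix an outcome of Λ. Let E_v be the full star of v in K_{n,n}, and put μ_v = μ(Λ(E_v)). The quality condition gives E[μ_v] ≤ σb and E[μ(Λ(e))] ≤ σ. Choose a vertex cover A_v of Λ(E_v) with at most 2μ_v nodes.

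For e = (u,v), let Λ′(e) consist of the edges of Λ(e) that avoid A_u ∩ A_v. Each such edge has one end in A_u∖A_v and the other in A_v∖A_u. Hence Λ′(E_v) is bipartite, with A_v as one side. By König's theorem, it has a vertex cover C_v with |C_v| ≤ μ_v. Likewise, Λ′(e) has a vertex cover D_e with |D_e| ≤ μ(Λ(e)). Define

B_v = A_v ∪ C_v,  I_e = B_u ∩ B_v,  R_{e,v} = (D_e ∩ C_v)∖I_e.

The sets R_{e,u} and R_{e,v} are disjoint subsets of D_e. Together with I_e they cover Λ(e). Indeed, an edge avoiding I_e lies in Λ′(e). One of its ends is in C_u, the other is in C_v, and one of the two is in D_e.

Let G be the union of b independent uniform perfect matchings of K_{n,n}. It is itself a b-matching, so E[OPT(G)] ≥ bn − b²/2. We bound the expected size of the vertex cover of Λ(G) formed by the sets I_e, R_{e,u} and R_{e,v} over all e ∈ G.

Suppose that a node z lies in j of the sets B_v. Each edge of K_{n,n} belongs to G with probability at most b/n. So z lies in some I_e with e ∈ G with probability at most min(1, j²b/n) ≤ j√(b/n). Since |B_v| ≤ 3μ_v, the sets I_e contribute at most 6σbn√(b/n) nodes in expectation.

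For z ∈ C_v, let p_{v,z} be the fraction of the edges e ∈ E_v with z ∈ R_{e,v}. The b edges drawn at v are independent and uniform. So z lies in one of their sets R_{e,v} with probability φ(p_{v,z}), where φ(p) = 1 − (1−p)^b.

The concave function φ lies below its tangent a₀ + a₁p at p = 1/(2b), and a₀, a₁ ≥ 0. The sets R_{e,v} therefore contribute in expectation at most

E[a₀ Σ_v |C_v| + (a₁/n) Σ_e |D_e|] ≤ 2a₀σbn + a₁σn = 2σbn·φ(1/(2b)) = σbn·κ_b.

Altogether, κ(bn − b²/2) ≤ bn(κ_b + 6√(b/n)), which proves the bound. ∎
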